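# Towers of variables and the rank of a convex risk functional

Claude

*Autonomous unpublished manuscript*

## Abstract

A tower of variables replaces a convex constraint on $m$ scenarios by a tree of convex constraints of fixed dimension. Vinel and Krokhmal constructed one for certainty equivalents and suggested that the technique reaches no further. We determine its reach among law-invariant functionals of a bounded loss that are smooth and strongly convex, and that either are polynomial in the law or have a second derivative of constant rank. For these, towers of bounded width exist exactly when the rank is bounded. The functional is then the value of a convex two-stage program with finitely many first-stage variables and expectation constraints, so the tower can be made linear except at its leaves. The lower bound allows nonsmooth, asymmetric and approximate towers.

We also prove two exact results. Among continuous, convex, strictly increasing law-invariant functionals that fix constants, only certainty equivalents have towers of three-dimensional constraints. For any smooth function with positive definite Hessian, near a generic point, the least number of variables on an edge of a tower is the rank of the corresponding off-diagonal Hessian block.

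**Keywords:** Extended formulations; tower of variables; measures of risk; quasi-arithmetic average; two-stage stochastic programming

## 1 Introduction: Problem Formulation and Main Results

Let $I$ be a compact interval of positive length, and let $\mathcal P$ be the set of probability laws on $I$ with the weak topology. A *risk functional* is a continuous map $\rho:\mathcal P\to\mathbb R$. For an $I$-valued random variable $X$ on an atomless probability space, $\rho(X)$ denotes its value at the law of $X$. We call $\rho$ *convex* if it is convex in $X$, and *strongly convex* if $\rho(X)-\frac c2\mathsf EX^2$ is convex for some $c>0$. With scenario probabilities $p_1,\dots,p_m$, it gives the constraint

$$
w_0\ \ge\ \rho_p(w):=\rho\Big(\sum_{j=1}^m p_j\delta_{w_j}\Big),\qquad w\in I^m. \tag{1}
$$

We write $\rho_m$ when the probabilities are equal.

Vinel and Krokhmal (2017b) study (1) for the certainty equivalent $\rho(X)=v^{-1}(\mathsf Ev(X))$. Their outer approximation method rests on rewriting (1) as a binary tree of three-dimensional convex constraints, as Ben-Tal and Nemirovski (2001) did for the second-order cone. They remark that certainty equivalents can be regarded as the widest class to which this reduction applies directly. We ask which constraints (1) admit such a reduction when the blocks may have any dimension independent of $m$.

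**Towers.** Take a tree with leaves $1,\dots,m$ and maximum degree three, and put a vector $z_e\in\mathbb R^{k_e}$ on each edge. Assign to each vertex $t$ a convex function $g_t$, with values in $\mathbb R\cup\{+\infty\}$, of the vectors on its edges. At leaf $j$ this function also depends on $w_j$. These data form a *tower* for a function $f$ on a box if, on that box,

$$
f(w)=\inf_z\sum_t g_t .
$$

Its *width* is $\max_e k_e$. Constraints enter through indicator functions. Carrying partial sums of the costs along the edges turns a tower of width $k$ into convex constraints on at most $3k+3$ variables each.

**Two-stage functionals.** For a convex function $h:\mathbb R\times\mathbb R^N\times\mathbb R^N\to\mathbb R$, put

$$
\rho^h(X)=\inf\big\{\mathsf E\,h(X,\eta,\xi)\ :\ \eta\in\mathbb R^N,\ \xi\in L^\infty(\mathbb R^N),\ \mathsf E\xi=0\big\}. \tag{2}
$$

The scenarios interact only through the first-stage vector $\eta$ and the $N$ equations $\mathsf E\xi=0$.

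**Rank.** A smooth functional has a second derivative with respect to the law, which is a kernel $H_\mu(a,b)$ on $I\times I$. Let $r(\mu)$ be its rank, possibly infinite. Precise definitions are in Section 2. We call $\rho$ *polynomial* if $\rho(X)=\mathsf Eg(X_1,\dots,X_q)$, where $g$ is $C^\infty$ and the $X_i$ are independent copies of $X$.

**Theorem 1.1.** *Let $\rho$ be smooth and strongly convex. Suppose that $r(\mu)$ is constant on $\mathcal P$, or that $\rho$ is polynomial. The following are equivalent.*

*(a) There is a $k$ such that, along a sequence $m\to\infty$, the coordinates can be split as $w=(x,y)$, with at least $m/4$ in each part, so that*

$$
\sup_{w\in I^m}\Big|\rho_m(x,y)-\inf_{z\in\mathbb R^k}\big[P_m(x,z)+Q_m(y,z)\big]\Big|\to0
$$

*for some convex functions $P_m,Q_m$ with values in $\mathbb R\cup\{+\infty\}$.*

*(b) $\sup_\mu r(\mu)<\infty$.*

*(c) $\rho=\rho^h$ for some $N$ and some convex $h$.*

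*(d) There is a $K$ such that every $\rho_p$ has, on every tree, a tower of width at most $K$ whose inner vertices impose only linear equations.*

Every tower has an edge with at least a third of the leaves on each side. Thus (a) holds whenever there are towers of bounded width, however they are built.

Section 2 gives the stochastic programming background. Section 3 proves the necessary conditions, and Section 4 constructs the two-stage form. Section 5 determines exact widths in two settings. Related work is discussed where it is used.

The main contribution is the implication (a)⇒(c), which says that under the stated hypotheses nonlinear towers reach no more functionals than scenario decomposition does. The construction needs no rank hypothesis when $\rho$ is strongly convex and given by nonsingular smooth moment equations, whose ingredients need not be convex or monotone. We also show that the remark of Vinel and Krokhmal is a theorem for three-dimensional blocks, among strictly increasing convex functionals that fix constants.

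## 2 Risk-Averse Stochastic Programming Motivation

Many familiar risk measures have the form (2). CVaR has $h=\eta+(1-\alpha)^{-1}[a-\eta]_+$ (Rockafellar and Uryasev, 2002), and optimized certainty equivalents are similar (Ben-Tal and Teboulle, 2007). The log-exponential measure of Vinel and Krokhmal (2017a) has

$$
h=\eta_1+(1-\alpha)^{-1}\big(\eta_2+e^{[a-\eta_1]_+-\eta_2}-1\big).
$$

Such disaggregated formulations can greatly improve outer approximation (Hijazi et al., 2014). They are usually found case by case. For a convex functional such as $F(\mathsf E\psi_1(X),\dots,\mathsf E\psi_n(X))$ with nonconvex $F$ and $\psi_i$, composition rules give none.

To define derivatives, extend $\rho$ to nonzero finite nonnegative measures by $\rho(t\mu)=t\rho(\mu)$. A function $F$ of $\mu$ has *derivative* $D_aF(\mu)$ if the latter is jointly continuous and

$$
F(\mu)-F(\nu)=\int_0^1\!\!\int D_aF\big(\nu+t(\mu-\nu)\big)\,(\mu-\nu)(da)\,dt .
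$$

We call $\rho$ *smooth* if

$$
\phi_\mu(a)=D_a\rho(\mu),\qquad H_\mu(a,b)=D_b\phi_\mu(a),\qquad D_{b'}H_\mu(a,b)
$$

exist and are continuous in all arguments, and $\phi$ and $H$ have two jointly continuous derivatives in $a$. Primes on functions denote derivatives in this outcome variable. The function $\phi_\mu$ is the local utility of Machina (1982).

The kernels are symmetric, by equality of mixed partial derivatives. Homogeneity gives

$$
\int\phi_\mu\,d\mu=\rho(\mu),\qquad \int H_\mu(a,b)\,\mu(db)=0. \tag{3}
$$

The rank $r(\mu)$ is the supremum of the ranks of the finite matrices $(H_\mu(a_i,b_j))$.

For example, $\mathsf EX^2+\mathsf E\cosh(X_1-X_2)$ and $\mathsf EX^2+\mathsf E\sqrt{1+(X_1-X_2)^2}$ are both polynomial and strongly convex. The first has bounded rank. The second has infinite rank, since the translates of $\sqrt{1+a^2}$ have distinct complex branch points and are therefore linearly independent.

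For $\mu,\nu\in\mathcal P$ put

$$
B_{\mu\nu}(a,b)=\phi_\mu(a)-\phi_\nu(b)-\phi_\nu'(b)(a-b).
$$

**Lemma 2.1.** *Let $\rho$ be smooth and strongly convex with constant $c$. Then $\phi_\mu''\ge c$ on $I$. If $X,Y$ have laws $\mu,\nu$, then*

$$
\mathsf EB_{\mu\nu}(X,Y)\ge\tfrac c2\,\mathsf E(X-Y)^2. \tag{4}
$$

*Proof.* For $0<t<1$ the function $a\mapsto t^{-1}[\rho((1-t)\mu+t\delta_a)-\rho(\mu)]-ca^2/2$ is convex. Letting $t\to0$ gives the first claim.

The integral formula for the derivative shows that $t\mapsto\rho(Y+t(X-Y))$ has right derivative $\mathsf E[\phi_\nu'(Y)(X-Y)]$ at zero. By (3), inequality (4) is therefore the gradient inequality of strong convexity. ∎

## 3 Necessary Conditions

### 3.1 Existing Approaches

Abelson (1980) bounded the number of messages in a smooth distributed computation by the rank of a mixed Hessian. Our blocks may be nonsmooth, and the messages are chosen by minimization, so we cannot differentiate them. Obstructions to lifts over products of small cones (Saunderson, 2020) use neighborliness of faces and do not apply to positively curved sets. We instead use convexity to choose the messages continuously, and then apply the Borsuk–Ulam theorem.

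### 3.2 An Exchange Inequality

Let $S^k$ be the unit sphere in $\mathbb R^{k+1}$.

**Lemma 3.1.** *Let $f$ be continuous on a compact box $C_1\times C_2$. Suppose it is uniformly within $\varepsilon$ of $\inf_{z\in\mathbb R^k}[P(x,z)+Q(y,z)]$, with $P,Q$ convex. For any continuous maps $x:S^k\to C_1$ and $y:S^k\to C_2$, some $s\in S^k$ satisfies*

$$
f(x(s),y(-s))+f(x(-s),y(s))\le f(x(s),y(s))+f(x(-s),y(-s))+4\varepsilon .
$$

*Proof.* Fix $\varepsilon'>0$. Triangulate the box so that $f$ varies by at most $\varepsilon'$ on each simplex. At each vertex choose $z$ with $P+Q\le f+\varepsilon+\varepsilon'$, and interpolate affinely. By convexity, the resulting continuous map $z(x,y)$ satisfies $P+Q\le f+\varepsilon+2\varepsilon'$ everywhere.

By the Borsuk–Ulam theorem, $z(x(s),y(s))=z(x(-s),y(-s))$ for some $s$. Using this common $z$ at the two crossed points gives the inequality with $4\varepsilon+4\varepsilon'$. Let $\varepsilon'\to0$ and use compactness of $S^k$. ∎

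**Proposition 3.2.** *Let a risk functional $\rho$ satisfy condition (a) with $k$ variables. Let $\mu\in\mathcal P$ have finite support. Let $\sigma,\tau$ be linear maps from $\mathbb R^{k+1}$ to signed measures of total mass zero, with $|\sigma(s)|,|\tau(s)|\le\mu/4$ on $S^k$. Then at some $s\in S^k$,*

$$
\rho(\mu+\sigma-\tau)+\rho(\mu-\sigma+\tau)\le\rho(\mu+\sigma+\tau)+\rho(\mu-\sigma-\tau). \tag{5}
$$

*Proof.* Let the two parts have $\alpha m$ and $(1-\alpha)m$ coordinates. Let $x(s)$ list the averages of the quantile function of $\mu+\sigma(s)/\alpha$ over $\alpha m$ equal subintervals. Define $y(s)$ likewise from $\mu+\tau(s)/(1-\alpha)$.

These maps are continuous. The empirical law of $(x(\pm s),y(\pm s))$ is within $2|I|/m$ of $\mu\pm\sigma(s)\pm\tau(s)$ in the Wasserstein distance $W_1$. Apply Lemma 3.1 and let $m\to\infty$, using uniform continuity of $\rho$ and compactness of $S^k$. ∎

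**Corollary 3.3.** *If $\rho$ is smooth and satisfies (a) with $k$ variables, then $r(\mu)\le k$ for all $\mu$.*

*Proof.* Suppose a matrix $A=(H_\mu(a_i,b_j))$ of order $k+1$ is nonsingular. By continuity we may assume that $\mu$ has finite support and charges every $a_i$ and $b_j$. For small $t>0$ take

$$
\sigma(s)=t\sum_i s_i(\delta_{a_i}-\mu),\qquad \tau(s)=-t\sum_j(A^{-1}s)_j(\delta_{b_j}-\mu).
$$

By (3), $\iint H_\mu\,d\sigma\,d\tau=-t^2$ on $S^k$. By Taylor's formula, the left side of (5) exceeds the right side by $4t^2+o(t^2)$, uniformly in $s$. This is a contradiction. ∎

Proposition 3.2 also applies to nonsmooth risk measures.

**Corollary 3.4.** *Let $\rho(X)=\min I+\int_I g(\mathsf P\{X>t\})\,dt$ be a spectral risk measure, with $g$ continuous, concave and nondecreasing, $g(0)=0$ and $g(1)=1$. The least width that suffices for all $\rho_m$ equals the number of points of $(0,1)$ near which $g$ is not affine. In particular, bounded width holds only for finite mixtures of CVaRs and the mean.*

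*Proof.* Let $q_1>\dots>q_{k+1}$ be such points. Choose $\mu$ on points $a_0<\dots<a_{k+1}$ with $\mu([a_i,\infty))=q_i$, and put $\sigma=\tau=\frac t2\sum_i s_i(\delta_{a_i}-\delta_{a_{i-1}})$ for small $t$. The left side of (5) exceeds the right side by

$$
\sum_i(a_i-a_{i-1})\big[2g(q_i)-g(q_i+ts_i)-g(q_i-ts_i)\big].
$$

This is positive for every $s\ne0$, so width $k$ is impossible.

Conversely, if there are exactly $n$ such points, $\rho$ is a mixture of the mean and $n$ CVaRs. Copying their $n$ thresholds along the tree gives width $n$. ∎

## 4 Construction of the Two-Stage Form

### 4.1 Existing Approaches

Extended formulations correspond to factorizations of slack functions (Yannakakis, 1991; Gouveia et al., 2013). Scheiderer (2025) obtains second-order cone lifts of compact convex sets with Nash-smooth, positively curved boundary by treating nearby and distant pairs of points separately. We borrow that division. His theorem concerns one finite-dimensional set and does not control the linking variables as the dimension grows. Here we factor Kantorovich potentials for the cost $B_{\mu\nu}$, which handles all scenario sets at once.

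### 4.2 Finite Models

We say that a smooth $\rho$ has a *finite model* at $\mu_0\in\mathcal P$ if there are continuous maps

$$
\mu\mapsto\theta_\mu\in\mathbb R^n,\qquad \mu\mapsto\Xi_\mu\in C^2(I;\mathbb R^n)
$$

near $\mu_0$, and a continuous symmetric matrix function $S$ on $I$, with the following properties. First,

$$
\int\Xi_\mu\,d\mu=0,\qquad M:=\int S\,d\mu_0\ \text{ is nonsingular}. \tag{6}
$$

Second, with $\Delta=\theta_\mu-\theta_\nu$,

$$
\phi_\mu-\phi_\nu=\Xi_\nu^\top\Delta+\tfrac12\Delta^\top S\Delta+o(|\Delta|^2), \tag{7a}
$$

$$
\Xi_\mu-\Xi_\nu=S\Delta+o(|\Delta|), \tag{7b}
$$

$$
\phi_\mu'-\phi_\nu'=(\Xi_{\mu_0}')^\top\Delta+o(|\Delta|). \tag{7c}
$$

Here $o(|\Delta|^j)$ means that, for each $\varepsilon>0$, the error is at most $\varepsilon|\Delta|^j$ on $I$ whenever $\mu,\nu$ are close enough to $\mu_0$.

A *moment functional* has the form $\rho(\mu)=F(s_\mu)$, where $s_\mu$ is a continuous solution of a finite square system

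$$
\int\Psi(a,s_\mu)\,\mu(da)=0,\qquad J_\mu:=\int\partial_s\Psi(a,s_\mu)\,\mu(da)\ \text{ nonsingular},
$$

and $F,\Psi$ are $C^\infty$. This includes smooth functions of finitely many expectations, nested or not.

**Lemma 4.1.**

*(i) A smooth functional whose rank is finite and constant near $\mu_0$ has a finite model at $\mu_0$.*

*(ii) A moment functional is smooth and has a finite model at every law.*

*(iii) A polynomial functional of bounded rank is a moment functional.*

The proof is in the appendix. The main result of this section is the following.

**Theorem 4.2.** *Let $\rho$ be smooth and strongly convex, with a finite model at every point of a nonempty compact set $\mathcal K\subset\mathcal P$. Then there is a convex Lipschitz function $h$ such that $\rho^h\le\rho$ on $\mathcal P$ and $\rho^h=\rho$ on $\mathcal K$. On $\mathcal K$ the infimum in (2) is attained.*

### 4.3 Certificates

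For $\mathcal U,\mathcal V\subset\mathcal P$, a *certificate* on $\mathcal U\times\mathcal V$ is a family of functions

$$
u_{\mu\nu}(a)=\lambda_\nu^\top\xi_\mu(a),\qquad \hat u_{\mu\nu}(b)=\pi_\nu(b)^\top\eta_\mu, \tag{8}
$$

such that, for all $(\mu,\nu)\in\mathcal U\times\mathcal V$,

$$
u_{\mu\nu}(a)+\hat u_{\mu\nu}(b)\le B_{\mu\nu}(a,b)\ \text{ on }I\times I,\qquad
\int u_{\mu\nu}\,d\mu+\int\hat u_{\mu\nu}\,d\nu\ge0. \tag{9}
$$

The four factors in (8) must be uniformly bounded, take values in a fixed $\mathbb R^N$, and be continuous in $a$ and $b$. No continuity in $\mu$ or $\nu$ is required.

Throughout this subsection, $\rho$ is smooth and strongly convex.

**Lemma 4.3.** *If $\mu_0\ne\nu_0$, there is a certificate on a neighborhood of $(\mu_0,\nu_0)$.*

*Proof.* By (4), the minimum of $\mathsf EB_{\mu_0\nu_0}(X,Y)$ over all couplings of $\mu_0$ and $\nu_0$ is positive. By Kantorovich duality (Villani, 2003, Theorem 1.3), this minimum is the supremum of $\int u\,d\mu_0+\int\hat u\,d\nu_0$ over continuous $u,\hat u$ with $u(a)+\hat u(b)\le B_{\mu_0\nu_0}(a,b)$.

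Choose a pair with positive value and lower $u$ slightly. Both inequalities in (9) are then strict, so the same pair works on a neighborhood. A fixed pair has the form (8). ∎

Now suppose that $\rho$ has a finite model at $\mu_0$. Write $\phi_0,\Xi_0$ for $\phi_{\mu_0},\Xi_{\mu_0}$, and put

$$
G=\int\frac{\Xi_0'(\Xi_0')^\top}{\phi_0''}\,d\mu_0 .
$$

**Lemma 4.4.** *There is a positive definite matrix $G_1\succeq G$ with $G_1^{-1}-M^{-1}\succ0$.*

*Proof.* Let $X_0$ have law $\mu_0$, let $Z$ be bounded, and let $a^*$ be the midpoint of $I$. For small $t>0$, both

$$
Y=X_0+\sqrt t\,(a^*-X_0)\qquad\text{and}\qquad X=Y+tZ
$$

take values in $I$. Their laws $\nu,\mu$ tend to $\mu_0$ as $t\to0$. By (6) and (7b),

$$
0=\mathsf E\,\Xi_\mu(X)-\mathsf E\,\Xi_\nu(Y)=M\Delta+t\beta+o(|\Delta|)+o(t),\qquad \beta=\mathsf E[\Xi_0'(X_0)Z].
$$

Hence $\Delta=-tM^{-1}\beta+o(t)$.

Adding (4) to the same inequality with $X$ and $Y$ exchanged gives

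$$
\mathsf E\big[(\phi_\mu'(X)-\phi_\nu'(Y))(X-Y)\big]\ge c\,\mathsf E(X-Y)^2 .
$$

Divide by $t^2$ and use (7c). In the limit,

$$
\mathsf E[\phi_0''(X_0)Z^2]-\beta^\top M^{-1}\beta\ \ge\ c\,\mathsf EZ^2\ \ge\ c_1\mathsf E[\phi_0''(X_0)Z^2],
$$

where $c_1=c/\max\phi_0''\in(0,1]$.

Taking $Z=y^\top\Xi_0'(X_0)/\phi_0''(X_0)$ for all $y\in\mathbb R^n$ yields $GM^{-1}G\preceq(1-c_1)G$. Thus $G^{1/2}M^{-1}G^{1/2}$ is at most $(1-c_1)\mathrm{Id}$ on the range of $G$, and it vanishes on the kernel of $G$. By continuity, $G_1^{1/2}M^{-1}G_1^{1/2}\prec\mathrm{Id}$ for $G_1=G+\varepsilon_1\mathrm{Id}$ and small $\varepsilon_1>0$. This is the claim. ∎

**Lemma 4.5.** *If $\rho$ has a finite model at $\mu_0$, there is a certificate on a neighborhood of $(\mu_0,\mu_0)$.*

*Proof.* Put $\gamma=G_1^{-1}M\Delta$, and define the quadratic form in $\Delta$

$$
q(b,\Delta)=\gamma^\top S(b)\Delta-\tfrac12\Delta^\top S(b)\Delta-\frac{(\Xi_0'(b)^\top\gamma)^2}{2\phi_0''(b)} .
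$$

By Lemma 4.4, there is an $\varepsilon>0$ such that

$$
\int q(b,\Delta)\,\mu_0(db)\ \ge\ \tfrac12(M\Delta)^\top(G_1^{-1}-M^{-1})(M\Delta)\ \ge\ 2\varepsilon|\Delta|^2. \tag{10}
$$

Define

$$
u(a)=\Xi_\mu(a)^\top(\Delta-\gamma),\qquad
\hat u(b)=\Xi_\nu(b)^\top\gamma+q(b,\Delta)-\varepsilon|\Delta|^2 .
$$

The function $u$ is affine in $\theta_\nu$, with coefficients depending on $(\mu,a)$. The function $\hat u$ is a polynomial of degree at most two in $\theta_\mu$, with coefficients depending on $(\nu,b)$. So they have the form (8). For $\nu$ near $\mu_0$, the integral inequality in (9) follows from (6) and (10).

For the pointwise inequality put $\psi=\phi_\mu-u$ and $\zeta=(\psi-\phi_\nu)'(b)$. Then

$$
B_{\mu\nu}(a,b)-u(a)=\big[\psi(a)-\psi(b)-\psi'(b)(a-b)+\zeta(a-b)\big]+(\psi-\phi_\nu)(b). \tag{11}
$$

As $\mu,\nu\to\mu_0$, we have $\psi\to\phi_0$ in $C^2(I)$, so eventually $\psi''\ge c/2$. Also $\zeta=\Xi_0'(b)^\top\gamma+o(|\Delta|)$ by (7c).

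If $|a-b|\ge4|\zeta|/c$, the bracket in (11) is nonnegative. Otherwise $|a-b|=O(|\Delta|)$, and $\psi''=\phi_0''(b)+o(1)$ between $a$ and $b$. Completing the square shows that, in both cases, the bracket is at least

$$
-\frac{(\Xi_0'(b)^\top\gamma)^2}{2\phi_0''(b)}-o(|\Delta|^2).
$$

By (7a) and (7b), the last term of (11) equals

$$
\Xi_\nu^\top\Delta+\tfrac12\Delta^\top S\Delta-(\Xi_\nu+S\Delta)^\top(\Delta-\gamma)+o(|\Delta|^2)
=\Xi_\nu^\top\gamma+\gamma^\top S\Delta-\tfrac12\Delta^\top S\Delta+o(|\Delta|^2),
$$

evaluated at $b$. Hence

$$
B_{\mu\nu}(a,b)-u(a)\ge\hat u(b)+\varepsilon|\Delta|^2-o(|\Delta|^2)
$$

uniformly in $a,b$. This proves (9) on a small enough neighborhood. ∎

### 4.4 Proofs of the Main Results

*Proof of Theorem 4.2.* By Lemmas 4.3 and 4.5 and compactness, finitely many rectangles carrying certificates cover $\mathcal P\times\mathcal K$. Their sides generate finite partitions of $\mathcal P$ and of $\mathcal K$, and each product of two cells lies in one of the rectangles.

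For each such product, multiply the factors $\xi_\mu,\eta_\mu$ of its certificate by the indicator of the first cell, and $\lambda_\nu,\pi_\nu$ by the indicator of the second. Concatenating all these vectors gives a certificate on $\mathcal P\times\mathcal K$.

Replace $\xi_\mu$ by $\xi_\mu-\int\xi_\mu\,d\mu$, and $\pi_\nu$ by $\pi_\nu-\int\pi_\nu\,d\nu$. By the integral inequality in (9), this subtracts a nonnegative number from $u+\hat u$. We therefore have

$$
\lambda_\nu^\top\xi_\mu(a)+\pi_\nu(b)^\top\eta_\mu\le B_{\mu\nu}(a,b),\qquad
\int\xi_\mu\,d\mu=0,\qquad \int\pi_\nu\,d\nu=0. \tag{12}
$$

Define

$$
h(a,\eta,\xi)=\sup_{\nu\in\mathcal K,\ b\in I}\Big[\phi_\nu(b)+\phi_\nu'(b)(a-b)+\pi_\nu(b)^\top\eta+\lambda_\nu^\top\xi\Big].
$$

This is a supremum of affine functions with bounded coefficients, so it is convex and Lipschitz.

Let $X$ have law $\mu$. By (12), $h(a,\eta_\mu,\xi_\mu(a))\le\phi_\mu(a)$. Thus $(\eta_\mu,\xi_\mu(X))$ is feasible in (2), and by (3) its value is at most $\rho(X)$.

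If $\mu\in\mathcal K$, we may take $\nu=\mu$ and $b=X$ in the supremum. For every feasible $(\eta,\xi)$ this gives

$$
\mathsf Eh(X,\eta,\xi)\ge\mathsf E\phi_\mu(X)+\mathsf E[\pi_\mu(X)]^\top\eta+\lambda_\mu^\top\mathsf E\xi=\rho(X).\qquad∎
$$

*Proof of Theorem 1.1.* Corollary 3.3 gives (a)⇒(b). Lemma 4.1 and Theorem 4.2 with $\mathcal K=\mathcal P$ give (b)⇒(c).

For (c)⇒(d), Jensen's inequality allows us to take $\xi$ constant on each scenario. Hence

$$
\rho_p(w)=\inf\Big\{\sum_jp_jh(w_j,\eta,\xi_j)\ :\ \sum_jp_j\xi_j=0\Big\}.
$$

Root the tree, and let each edge carry $\eta$ and the sum of $p_j\xi_j$ over the leaves below it. Inner vertices copy $\eta$ and add the sums, and the root requires the total to vanish. The width is $2N$.

Finally, (d)⇒(a) follows by cutting a balanced edge and minimizing out the other variables on each side. ∎

The same argument gives three statements outside the hypotheses of Theorem 1.1.

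**Corollary 4.6.**

*(i) Every strongly convex moment functional has the form (2).*

*(ii) Let $\rho$ be smooth and strongly convex and satisfy (a). There is an open dense set $\mathcal R\subset\mathcal P$ such that, on each compact subset of $\mathcal R$, $\rho$ coincides with a functional of the form (2).*

*(iii) Let $\rho$ be defined for all bounded losses, with $\rho(X+t)=\rho(X)+t$. Suppose that, for losses in $I-I$, the functional $\rho-c\operatorname{Var}$ is convex for some $c>0$, and $\rho$ is either a moment functional or smooth of constant finite rank. Then $\rho$ has the form (2) for losses in $I$.*

*Proof.* Part (i) follows from Lemma 4.1(ii) and Theorem 4.2.

In (ii), the rank is bounded and lower semicontinuous. In any nonempty open set it is constant near a point where it is largest. So the set $\mathcal R$ where it is locally constant is open and dense, and Theorem 4.2 applies.

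In (iii), $\tilde\rho=\rho+c(\mathsf EX)^2$ is strongly convex on $I-I$. Finite models of two summands concatenate, so $\tilde\rho=\rho^{\tilde h}$ for a convex $\tilde h$ with some Lipschitz constant $L$. We have $\rho(X)=\mathsf EX+\tilde\rho(X-\mathsf EX)$. Take

$$
h=\eta_0+\tilde h(a-\eta_0,\eta,\xi)+(L+1)\,|a-\eta_0-\xi_0| .
$$

The minimum of $\mathsf E|X-\eta_0-\xi_0|$ subject to $\mathsf E\xi_0=0$ is $|\mathsf EX-\eta_0|$. Hence $\eta_0=\mathsf EX$ is optimal, and $\rho^h=\rho$. ∎

## 5 Exact Widths

### 5.1 Three-Dimensional Constraints

We now consider towers of exactly the kind used by Vinel and Krokhmal. In a *three-dimensional tower*, each edge of a rooted binary tree carries one real number. The leaf edges carry $w_1,\dots,w_m$, and an extra edge at the root carries $w_0$. Each inner vertex imposes an arbitrary convex constraint on its three numbers. For $w\in I^m$, the system must be feasible exactly when $w_0\ge\rho_m(w)$.

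Call $\rho$ *strictly increasing* if $X\le Y$ and $\mathsf P\{X<Y\}>0$ imply $\rho(X)<\rho(Y)$.

The theorems of Kolmogorov (1930) and Nagumo (1930) characterize quasi-arithmetic means by assuming that a group of arguments can be replaced by its mean. We derive such a separability property from convexity of the blocks.

**Theorem 5.1.** *Let $\rho$ be a convex, strictly increasing risk functional with $\rho(\delta_a)=a$ for all $a\in I$. It has three-dimensional towers for infinitely many $m$ if and only if $\rho(X)=v^{-1}(\mathsf Ev(X))$ for a continuous, strictly increasing, convex $v$.*

*Proof.* Sufficiency is the construction in Proposition 3.1 of Vinel and Krokhmal (2017b). Each vertex bounds its output below by the suitably weighted certainty equivalent of its two inputs in $I$.

*Step 1: the two sides of an edge are separable.* Cut an edge with at least $m/3$ leaves on each side, and let $x$ be the losses below it. Let $Z(x)$ be the set of values on this edge permitted from below. For $e=(y,w_0)$, let $Z'(e)$ be the set permitted from above. Both maps have convex graphs, $Z(x)$ is never empty, and

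$$
\rho_m(x,y)\le w_0\iff Z(x)\cap Z'(e)\ne\emptyset .
$$

Let $\underline x,\bar x$ be the smallest and largest points of the box, and put

$$
\mathcal E=\{(y,w_0):\rho_m(\underline x,y)<w_0<\rho_m(\bar x,y)\}.
$$

This set is connected and relatively open in a convex set, hence polygonally connected. For $e\in\mathcal E$, the interval $Z'(e)$ is nonempty and disjoint from $Z(\bar x)$. It cannot change sides along a segment in $\mathcal E$, since convexity of the graph would then produce an intersection. We may thus assume $Z'(e)<Z(\bar x)$ throughout $\mathcal E$.

If $\rho_m(x,y)>w_0$, the same inequality holds along the segment from $x$ to $\bar x$. The same argument then gives

$$
e\in\mathcal E,\quad \rho_m(x,y)>w_0\quad\Longrightarrow\quad Z'(e)<Z(x). \tag{13}
$$

Suppose that $\rho_m(x,y)>\rho_m(x',y)$ and $\rho_m(x,y')<\rho_m(x',y')$. Choosing thresholds strictly between these values gives $e,e'\in\mathcal E$, with points $z'\in Z(x')\cap Z'(e)$ and $z\in Z(x)\cap Z'(e')$. By (13), $z'<z$ and $z<z'$. So no such strict reversal occurs.

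*Step 2: the independence axiom.* Along a subsequence, the fraction of leaves below the cut tends to some $\alpha\in[1/3,2/3]$. By continuity, $R(\mu,\nu)=\rho(\alpha\mu+(1-\alpha)\nu)$ admits no strict reversal either.

In fact, $R(\mu,\nu)\ge R(\mu',\nu)$ implies $R(\mu,\nu')\ge R(\mu',\nu')$. This is clear if $\mu=\delta_{\max I}$. Otherwise replace $\mu$ by $(1-t)\mu+t\delta_{\max I}$, which makes the first inequality strict, and let $t\to0$.

Since $\alpha$ and $1-\alpha$ exceed $1/4$, any two quarters of the mass can be placed on opposite sides of the cut. Therefore the truth of

$$
\rho\big(\tfrac14(\mu+\nu_1+\nu_2+\nu_3)\big)\ge\rho\big(\tfrac14(\mu'+\nu_1+\nu_2+\nu_3)\big)
$$

does not depend on $\nu_1,\nu_2,\nu_3$. If the inequality is strict, replacing four quarters one at a time gives $\rho(\mu)>\rho(\mu')$. Consequently

$$
\rho(\mu)=\rho(\mu')\quad\Longrightarrow\quad\rho\big(\tfrac12\mu+\tfrac12\nu\big)=\rho\big(\tfrac12\mu'+\tfrac12\nu\big)\ \text{ for all }\nu. \tag{14}
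$$

*Step 3: the generator.* By the theorem of Herstein and Milnor (1953), a complete preorder on a convex set that is continuous along segments and satisfies (14) is represented by an affine function $V$. Put $v(a)=V(\delta_a)$. Then $v$ is strictly increasing and $V=v\circ\rho$. The range of $V$ is an interval, so $v$ is continuous.

Affinity gives $\rho(\mu)=v^{-1}(\int v\,d\mu)$ for finitely supported laws, and continuity extends this to $\mathcal P$. Finally, convexity and law invariance give $\rho(\frac12\delta_a+\frac12\delta_b)\ge\frac12(a+b)$, so $v$ is convex. ∎

### 5.2 Local Towers for General Convex Functions

Locally the rank gives the exact width, and law invariance is not needed. Griewank and Toint (1984) studied local convex decompositions of partially separable functions without auxiliary variables. The use of Darboux coordinates to obtain convex components follows an idea of Ekeland and Nirenberg (2002).

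Fix a tree. Each edge $e$ splits $w$ into $(x,y)$, and we let $r_e(w)$ be the rank of the mixed Hessian $f_{xy}(w)$. All these ranks are locally constant on an open dense set.

**Theorem 5.2.** *Let $f$ be $C^\infty$ near $w^0$, with positive definite Hessian, and let every $r_e$ be constant near $w^0$. On every sufficiently small box centered at $w^0$, the function $f$ has a tower with $k_e=r_e$ for all $e$ simultaneously. Every tower for $f$ on this tree and box has $k_e\ge r_e$.*

*Proof.* Assume $w^0=0$. If $k_e<r_e$, choose matrices $U,V$ with $k_e+1$ columns and $U^\top f_{xy}(0)V=-\mathrm{Id}$. For small $t$, the maps $x(s)=tUs$ and $y(s)=tVs$ contradict Lemma 3.1 with $\varepsilon=0$.

For the construction, first split one edge, of rank $r$. After linear changes of $x$ and of $y$, the quadratic part of $f$ is

$$
\tfrac12|x|^2+\tfrac12|y|^2-\sum_{i\le r}\sigma_ix_iy_i,\qquad 0<\sigma_i<1 .
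$$

It equals $\min_z[P_0(x,z)+Q_0(y,z)]$, where

$$
P_0(x,z)=\tfrac12|x|^2+\sum_{i\le r}\sigma_i\big[(x_i-z_i)^2-\tfrac12x_i^2\big]
$$

and $Q_0$ is the same expression in $y$. Both forms are positive definite. The minimizer is $z_i^0=(x_i+y_i)/2$. Put $\lambda^0=\partial_zP_0(x,z^0)$.

The closed two-form $\omega=d(f_x\cdot dx)$ has constant rank $2r$, and it equals $\sum_idz_i^0\wedge d\lambda_i^0$ at the origin. By Darboux's theorem for closed two-forms of constant rank, locally $\omega=\sum_{i\le r}dz_i\wedge d\lambda_i$ for smooth functions $z,\lambda$. After an affine symplectic change of $(z,\lambda)$, these agree with $(z^0,\lambda^0)$ to first order.

The form $f_x\cdot dx+\lambda\cdot dz$ is closed, so it has a local primitive. The map $(x,y)\mapsto(x,z)$ is a submersion, so the primitive is a function $P(x,z)$, with $P_x=f_x$ and $P_z=\lambda$. Similarly $f-P$ is a function $Q(y,z)$, with $Q_y=f_y$ and $Q_z=-\lambda$.

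Differentiating these identities at the origin shows that $P,Q$ have the Hessians of $P_0,Q_0$. They are therefore strongly convex nearby. Since $P_z+Q_z=0$ at $z(x,y)$, we get $f=\min_z(P+Q)$ locally.

Now consider another edge on the $x$ side, which cuts off $x_1$ from $x=(x_1,x_2)$. We have $f_{x_1}(x,y)=P_{x_1}(x,z(x,y))$, and $(x_2,y)\mapsto(x_2,z)$ is a submersion for fixed $x_1$. So the mixed Hessian of $P$ between $x_1$ and $(x_2,z)$ has the same constant rank as that of $f$ at this edge. The same holds for $Q$.

We can thus split all edges in turn. Restrict each final function to a small ball, and set it equal to $+\infty$ outside. For $w$ near the origin, the constructed edge variables form an interior stationary point of the convex sum. They therefore minimize it, with value $f(w)$. ∎

## 6 Conclusions

Among strictly increasing convex functionals that fix constants, certainty equivalents are exactly those with towers of three-dimensional constraints. With larger blocks, and under the hypotheses of Theorem 1.1, the class is that of two-stage functionals, and membership is decided by a rank. For each of them, one convex function $h$ of fixed dimension serves all scenario sets. A polyhedral approximation of $h$ on a box then gives outer approximations of (1) whose size, at fixed accuracy, is linear in $m$.

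Two questions remain open. We have not proved (a)⇒(c) for general convex risk functionals, since the construction uses smoothness, strong convexity and a finite model at every law. Also, near one law of locally constant rank $r$, Lemma 4.5 uses $O(r^2)$ variables, but the global number comes from a compactness argument. We do not know whether it is bounded in terms of $r$ alone.

## A Proof of Lemma 4.1

**(i)** Let the rank be $n$ near $\mu_0$. A symmetric kernel of rank $n$ has a nonsingular principal minor of order $n$. So we can choose $b_1,\dots,b_n$ with $A_\mu=(H_\mu(b_i,b_j))$ nonsingular near $\mu_0$. Put

$$
\theta_\mu=(\phi_\mu(b_i))_i,\qquad \beta_\mu(a)=(H_\mu(b_i,a))_i,\qquad \Xi_\mu=A_\mu^{-1}\beta_\mu .
$$

Then $D_b\theta_\mu=\beta_\mu(b)$, and $\int\Xi_\mu\,d\mu=0$ by (3). Since the rank is exactly $n$,

$$
H_\mu(a,b)=\Xi_\mu(a)^\top\beta_\mu(b). \tag{15}
$$

By homogeneity, these identities hold on the cone over a neighborhood of $\mu_0$.

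Apply $D_{b'}$ to (15). Both $D_{b'}H_\mu(a,b)$ and $D_{b'}\beta_\mu(b)$ are symmetric in $b,b'$, so

$$
\beta_\mu(b)^\top D_{b'}\Xi_\mu(a)=\beta_\mu(b')^\top D_b\Xi_\mu(a). \tag{16}
$$

Taking $b=b_1,\dots,b_n$ gives

$$
D_{b'}\Xi_\mu(a)=S_\mu(a)\beta_\mu(b')
$$

for a matrix $S_\mu(a)$ that is continuous in $(\mu,a)$. Substitution into (16) shows that $S_\mu(a)$ is symmetric. Differentiating $\int\Xi_\mu\,d\mu=0$ gives

$$
\Xi_\mu(b)+\Big(\int S_\mu\,d\mu\Big)\beta_\mu(b)=0,
$$

so $\int S_\mu\,d\mu=-A_\mu^{-1}$. Thus (6) holds with $S=S_{\mu_0}$.

To prove (7), put $\sigma=\mu-\nu$, and use the subscript $t$ for the law $\nu+t\sigma$. With $y_t=\int\Xi_t\,d\sigma$, we have

$$
\dot\theta_t=A_ty_t,\qquad \dot\phi_t=\Xi_t^\top\dot\theta_t,\qquad \dot\Xi_t=S_t\dot\theta_t,\qquad \dot y_t=\Big(\int S_t\,d\sigma\Big)A_ty_t .
$$

As $\mu,\nu\to\mu_0$, we have $\int S_t\,d\sigma\to0$ and $A_t\to A_{\mu_0}$, uniformly in $t\in[0,1]$. Gronwall's inequality gives $y_t=y_0+o(|y_0|)$. Since $A_{\mu_0}$ is nonsingular and $\Delta=\int_0^1\dot\theta_t\,dt$, it follows that $\dot\theta_t=\Delta+o(|\Delta|)$ uniformly in $t$.

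Integration now gives $\Xi_t-\Xi_\nu=tS\Delta+o(|\Delta|)$, which includes (7b). Next,

$$
\phi_\mu-\phi_\nu=\Xi_\nu^\top\Delta+\int_0^1(\Xi_t-\Xi_\nu)^\top\dot\theta_t\,dt
$$

gives (7a). Finally, $\phi_\mu'-\phi_\nu'=\int_0^1(\Xi_t')^\top\dot\theta_t\,dt$ gives (7c).

**(ii)** The implicit function theorem gives $D_as_\mu=-J_\mu^{-1}\Psi(a,s_\mu)$, and repeated differentiation shows that $\rho$ is smooth. Put

$$
\theta=(s,\kappa),\qquad \varphi(a,\theta)=F(s)+\kappa^\top\Psi(a,s),\qquad \theta_\mu=\big(s_\mu,\,-J_\mu^{-\top}\nabla F(s_\mu)\big).
$$

Then $\phi_\mu=\varphi(\cdot,\theta_\mu)$ and $\int\partial_\theta\varphi(a,\theta_\mu)\,\mu(da)=0$. Take $\Xi_\mu=\partial_\theta\varphi(\cdot,\theta_\mu)$ and $S=\partial_\theta^2\varphi(\cdot,\theta_{\mu_0})$. The matrix

$$
M=\begin{pmatrix}*&J_{\mu_0}^\top\\ J_{\mu_0}&0\end{pmatrix}
$$

is nonsingular, and (7) is Taylor's formula.

**(iii)** We may assume that $g$ is symmetric. Let the rank be at most $k$. The formulas

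$$
\rho(\mu)=\int g\,d\mu^{\otimes q},\qquad \phi_\mu(a)=q\int g(a,\cdot)\,d\mu^{\otimes(q-1)}-(q-1)\rho(\mu)
$$

extend to finitely supported signed measures of mass one.

Fix a finite set $T\subset I$. On the signed measures of mass one supported in $T$, the map $\mu\mapsto\phi_\mu|_T$ is polynomial of degree at most $q$. Its Jacobian has rank at most $k$ on the probability simplex, and hence everywhere.

Near a point of maximal rank, the constant rank theorem shows that its values lie in the image of an affine subspace of dimension at most $k$. That image spans a linear space of dimension at most $\binom{k+q}{q}$. A polynomial map whose values on an open set lie in a linear space takes all its values there.

The bound does not depend on $T$. So all these functions $\phi_\mu$ lie in the span of finitely many $C^\infty$ functions $\psi_1,\dots,\psi_n$. The identity

$$
\rho(\mu)-\rho(\nu)=\int_0^1\!\!\int\phi_{\nu+t(\mu-\nu)}\,d(\mu-\nu)\,dt
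$$

shows that $\rho(\mu)$ depends only on $s=\int\psi\,d\mu$. Composing $\rho$ with an affine right inverse of this moment map, defined on its image, gives a polynomial $F$ with $\rho(\mu)=F(s)$. By continuity this holds on all of $\mathcal P$. Take $\Psi(a,s)=\psi(a)-s$. ∎

## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *Journal of the ACM* 27, 384–392.

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 193–205.

Ben-Tal, A. and Teboulle, M. (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance* 17, 449–476.

Ekeland, I. and Nirenberg, L. (2002). A convex Darboux theorem. *Methods and Applications of Analysis* 9, 329–344.

Gouveia, J., Parrilo, P. A. and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38, 248–264.

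Griewank, A. and Toint, Ph. L. (1984). On the existence of convex decompositions of partially separable functions. *Mathematical Programming* 28, 25–49.

Herstein, I. N. and Milnor, J. (1953). An axiomatic approach to measurable utility. *Econometrica* 21, 291–297.

Hijazi, H., Bonami, P. and Ouorou, A. (2014). An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing* 26, 31–44.

Kolmogorov, A. N. (1930). Sur la notion de la moyenne. *Atti della Accademia Nazionale dei Lincei* 12, 388–391.

Machina, M. J. (1982). "Expected utility" analysis without the independence axiom. *Econometrica* 50, 277–323.

Nagumo, M. (1930). Über eine Klasse der Mittelwerte. *Japanese Journal of Mathematics* 7, 71–79.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

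Saunderson, J. (2020). Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization* 30, 1033–1047.

Scheiderer, C. (2025). Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

Vinel, A. and Krokhmal, P. (2017a). Certainty equivalent measures of risk. *Annals of Operations Research* 249, 75–95.

Vinel, A. and Krokhmal, P. (2017b). Mixed integer programming with a class of nonlinear convex constraints. *Discrete Optimization* 24, 66–86.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 441–466.
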